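# Non-Monotonic Decision Rules as Substitutes for Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

This article measures what additional steps are worth in a robust decision rule. A location $\theta\in\{0,\pm1\}$ is estimated under zero-one loss from one measurement $Z=\theta+\sigma V$, where $V$ is standard Gaussian and the unknown scale $\sigma$ is at most a fixed bound $S>1.4826\ldots$. If every scale in $(0,S]$ is possible, the unique minimax rule is randomized. The best nonrandomized rules with $2m$ jumps exceed its risk by an amount of exact order $\sqrt m\,e^{-\pi\sqrt m}$. The hardest sets of $k$ scales have a minimax risk that falls short of it by an amount of exact order $\sqrt k\,e^{-\pi\sqrt{2k}}$. If the scales form an interval $[s,S]$ with $s>0$, the unique minimax rule is a nonrandomized step function. For small $s$, it has at least $(4/\pi^2)\log^2(1/s)$ jumps on each half-line.

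## 1 Introduction

This article concerns the robust-estimation problem of [McKendall and Mintz, 1990, section 3]. The location is in $\{0,\pm1\}$, the loss is zero-one, and the noise is Gaussian with uncertain scale. For two pairs of scales, that report computes minimax rules with a notch: as $z$ increases from zero, the estimate is $0$, then $1$, then briefly $0$, and then $1$ again. What does the notch do, and what would further notches be worth if more scales were possible?

The answer is that notches imitate a coin, and the accuracy of the imitation can be found up to constant factors. Let $\Phi$ be the standard Gaussian distribution function, and fix

$$S>S_*:=1/\Phi^{-1}(3/4)=1.4826\ldots$$

(For $S\le S_*$, a monotonic rule is minimax.) Define

$$q:=\Phi(-1/S),\qquad v:=\frac1{1+4q},\qquad p:=2v,\qquad R^*:=1-v,\qquad \rho_m:=\sqrt m\,e^{-\pi\sqrt m}.$$

An *$m$-step rule* is a nonrandomized step function with at most $2m$ jumps on the line. No symmetry is required. The notched rules above are 3-step rules. There are four results.

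1. For the scale set $(0,S]$, the minimax risk is $R^*$. The unique minimax rule reports $0$ if $|z|\le1$. Otherwise it reports $\operatorname{sign}z$ with probability $p$ and $0$ with probability $1-p$.
2. For the same scale set, restriction to $m$-step rules raises the minimax risk by an amount of exact order $\rho_m$.
3. The supremum of the minimax risks of the $k$-point subsets of $(0,S]$ is below $R^*$ by an amount of exact order $\rho_{2k}$.
4. For the scale set $[s,S]$, the unique minimax rule is a nonrandomized step function, which converges weakly to the randomized rule as $s\to0$. The number of steps needed for a maximum risk below $R^*$ is $(4/\pi^2+o(1))\log^2(1/s)$.

The last three are the main results. They are proved for three locations and one measurement, and the constant factors are not evaluated.

Conditions under which robust minimax rules are monotonic appear in [Zeytinoglu and Mintz, 1988]. According to [McKendall and Mintz, 1990], a related problem with an interval of locations has a randomized solution in [Martin, 1987]. I have not seen that thesis, and the first result may overlap with it. The scale mixture behind that result is the device of [Lehmann and Stein, 1948] for Student's hypothesis. For finitely many atomless distributions, randomization can be removed without cost [Dvoretzky et al., 1951]. Here it cannot, and I know of no earlier estimate of the cost in terms of the number of steps.

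Root-exponential rates, and the use of Blaschke products to obtain them, go back to [Newman, 1964]. For exponential sums, see [Kammler, 1976] and [Braess and Hackbusch, 2005]. The preprint [SGA, 2026] finds sharp exponents in related Gaussian and exponential approximation problems, with $n$-term errors determined up to a factor $e^{o(\sqrt n)}$. The present results need one-sided and $L^1$ estimates that lose only a constant factor, and these are proved below.

Section 2 finds the randomized rule. Section 3 studies the step functions that imitate it. Section 4 applies them to the decision problems.

## 2 Randomized Rule

This section solves the problem with scale set $(0,S]$. Section 2.1 treats a known scale, and section 2.2 gives a mixture identity. Sections 2.3 and 2.4 use the identity to compute risks and find the minimax rule.

**Notation** For a given rule, $P(\theta,\sigma)$ is the probability of a correct report, so the risk is $1-P(\theta,\sigma)$. The minimax risk over all rules, randomized or not, for a scale set $\Sigma$ is $R(\Sigma)$. Rules that agree almost everywhere are identified. Positive constants $c$ and $C$ depend only on $S$ and may change from line to line.

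### 2.1 Known Scale

Let $x>0$ solve $2\Phi(x/S)-1=\Phi((1-x)/S)$. Consider the rule that reports $\operatorname{sign}z$ for $|z|>x$ and $0$ otherwise. It is a Bayes equalizer rule for the scale $S$, so it is minimax for that scale.

If $S\le S_*$, then $x\le1$. The risks of this rule are then nondecreasing in $\sigma$, and it is also minimax for $(0,S]$. If $S>S_*$, then $x>1$ and

$$R(\{S\})>\tfrac12. \tag{1}$$

From now on $S>S_*$. Thus $\frac14<q<\frac12$, $\frac23<p<1$, and $R^*=2pq$.

### 2.2 Scale Mixture

**Notation** Put $a:=1/(S\sqrt2)$, and associate with each scale $\sigma\le S$ the number $b:=S^2/\sigma^2\ge1$. For $t>0$ and a bounded function $\psi$ on $(0,\infty)$, define

$$g_t(y):=2\sqrt{t/\pi}\,e^{-ty^2},\qquad K\psi(t):=\int_0^\infty\psi(y)g_t(y)\,dy.$$

Note that $K1=1$. The variable $a(Z-1)$ has density $\frac12g_b(y)$ when $\theta=1$, and density $\frac12g_b(y+a)$ when $\theta=0$. For $y>0$, put

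$$F(y):=g_1(a+y),\qquad G(y):=g_1(a-y)-g_1(a+y)>0.$$

**Proposition 1** *For $b\ge1$ and $y>0$,*

$$g_b(y+a)=\int_b^\infty g_t(y)\mu_b(t)\,dt,\qquad \mu_b(t):=\frac{a}{\sqrt\pi}\,\frac{\xi^{3/2}e^{-a^2\xi}}{t^2},\quad \xi:=\frac{bt}{t-b}.$$

*The mass of $\mu_b$ is $2\Phi(-1/\sigma)$. For all $t>b\ge1$, $\mu_b(t)\le Ct^{-2}$. If $b\le2$ and $t\ge3$, then $\mu_b(t)\ge ct^{-2}$.*

**Proof** Substitute the standard identity

$$e^{-2aby}=\frac{ab}{\sqrt\pi}\int_0^\infty e^{-ry^2-a^2b^2/r}\,r^{-3/2}\,dr$$

into $g_b(y+a)$, and set $t=b+r$. Integration over $y>0$ gives the mass. The upper bound holds because $\xi^{3/2}e^{-a^2\xi}$ is bounded. The lower bound holds because $1\le\xi\le6$ in the stated range. □

### 2.3 Risk Function

**Definition: the rule $\delta_\psi$** Let $\psi$ map $(0,\infty)$ into $[-p,1-p]$. The rule $\delta_\psi$ reports $0$ if $|z|\le1$. If $|z|>1$, it reports $\operatorname{sign}z$ with probability $p+\psi(a(|z|-1))$, and $0$ otherwise. The *coin rule* $\delta^*$ is the case $\psi=0$.

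**Notation** For an arbitrary rule and $y\in\mathbb R$, let $\varphi_\pm(y)$ be the probability of the report $\pm1$ at $z=\pm(1+y/a)$. For $y>0$, put $\chi_\pm(y):=\varphi_\pm(y)+\varphi_\pm(-y)$. Let $\alpha_\pm$ be the probability of the report $\pm1$ under $(\theta,\sigma)=(0,S)$.

**Proposition 2** *For the rule $\delta_\psi$,*

$$P(\pm1,\sigma)=v+\tfrac12K\psi(b),\qquad P(0,\sigma)=1-2p\,\Phi(-1/\sigma)-\int_b^\infty K\psi\,\mu_b\,dt. \tag{2}$$

*For any rule, $P(\pm1,\sigma)=\frac12K\chi_\pm(b)$ and $P(0,S)=1-\alpha_+-\alpha_-$, where*

$$2\alpha_\pm=\int_0^\infty\chi_\pm F\,dy+\int_0^\infty\varphi_\pm(-y)G(y)\,dy,\qquad \int_0^\infty\chi_\pm F\,dy=\int_1^\infty K\chi_\pm\,\mu_1\,dt. \tag{3}$$

**Proof** Integrate the report probabilities against the densities of section 2.2, and apply proposition 1 and Fubini's theorem. □

**Remark** The term $1-2p\Phi(-1/\sigma)$ in (2) is at least $v$ for every $\sigma\le S$. It is at least $v+c$ when $b\ge2$.

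### 2.4 Minimax Rule

**Theorem 1** *Assume $S>S_*$. The coin rule is the unique minimax rule for the scale set $(0,S]$, and its maximum risk is $R^*$.*

**Proof** By (2), the maximum risk of $\delta^*$ is $R^*$. Take any rule with maximum risk at most $R^*$. Then $K\chi_\pm\ge p$ on $[1,\infty)$, so (3) gives $\alpha_\pm\ge pq$. But $\alpha_++\alpha_-\le R^*=2pq$, so equality holds throughout.

Hence $\varphi_\pm=0$ almost everywhere on the negative half-line, and $K\chi_\pm=p$ on $[1,\infty)$. Uniqueness of Laplace transforms gives $\chi_\pm=p$ almost everywhere. The rule is therefore $\delta^*$. □

**Example 2.1** The last column lists the risks computed in [McKendall and Mintz, 1990].

| $S$ | $p$ | $R^*$ | $R(\{1,S\})$ |
|---|---|---|---|
| 2 | 0.8952 | 0.5524 | 0.5507 |
| 2.5 | 0.8409 | 0.5795 | 0.5766 |

Two scales already come within $0.003$ of $R^*$. The notched rules themselves do not protect against small scales: they report $0$ near $z=1$, so their risk at $\theta=1$ tends to one as $\sigma\to0$. □

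## 3 Canonical Step Functions

The rule $\delta_\psi$ is nonrandomized when $\psi$ takes only the values $-p$ and $1-p$. By (2), it imitates the coin well when $K\psi$ is nonnegative and $\int_1^\infty K\psi\,t^{-2}dt$ is small. Section 3.1 constructs such functions. Sections 3.2 and 3.3 bound the integral from both sides. Section 3.4 converts these bounds into a result on finite scale mixtures.

### 3.1 Construction

**Notation** A *node list* is a list $t_1,\dots,t_m$ of positive numbers, with repetitions allowed. A function *vanishes at the nodes* if it does so with at least the listed multiplicities. The *product* of the list is

$$B(\zeta):=\prod_{j=1}^m\frac{\zeta-t_j}{\zeta+t_j}.$$

**Definition: canonical function** A step function $\psi:(0,\infty)\to\{-p,1-p\}$ is *canonical* for a list of $m$ nodes if it has exactly $m$ jumps and $K\psi$ vanishes at the nodes.

The construction is the classical one from Markov's moment problem. It uses two forms of Descartes' rule [Pólya and Szegő, 1976, part V]. A nonzero exponential polynomial with $m+1$ coefficients has at most $m$ real zeros. The Laplace transform of a nonzero function with $j$ sign changes has at most $j$ real zeros in its half-line of convergence, counted with multiplicity. The second form applies to $K$ through the substitution $x=y^2$.

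**Proposition 3** *Every node list has a canonical function with $K\psi/B>0$ on $(0,\infty)$, and one with $K\psi/B<0$. If $\psi$ is canonical, $|h|\le1$, and $Kh$ vanishes at the nodes, then*

$$|K\psi(t)|\ge(1-p)\,|Kh(t)|,\qquad t>0. \tag{4}$$

**Proof** Choose $t_0$ larger than every node. Maximize $\pm K\psi(t_0)$ over all $\psi$ with values in $[-p,1-p]$ such that $K\psi$ vanishes at the nodes.

The constraints say that $\psi$ is orthogonal to $m$ linearly independent functions $y^{2i}e^{-t_jy^2}$. Since $0<p<1$, the zero vector is interior to the set of possible constraint values. By the generalized Neyman–Pearson lemma [Lehmann, 1959, chapter 3], a maximizer exists. It equals $1-p$ where $u>0$ and $-p$ where $u<0$, where $u$ is $\pm g_{t_0}$ minus a linear combination of the constraint functions.

The function $u$ has at most $m$ positive zeros, so $\psi$ has at most $m$ jumps. Since $K\psi$ has at least $m$ zeros, $\psi$ has exactly $m$ jumps and $K\psi$ has no further zeros. Comparison with the feasible function $0$ gives $\pm K\psi(t_0)>0$. This fixes the sign of $K\psi/B$.

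For (4), let $|\lambda|<1-p$. Then $\psi-\lambda h$ has the same signs as $\psi$, so $K\psi-\lambda Kh$ has no zeros except the nodes. This holds for every such $\lambda$, which proves (4). □

### 3.2 Upper Estimate

Proposition 4 shows that $K\psi/B$ is bounded in mean square on a logarithmic scale, whatever the nodes.

**Proposition 4** *If $\psi$ is canonical for $m$ nodes and $T\ge2$, then*

$$\int_1^T\Big(\frac{K\psi(t)}{B(t)}\Big)^2\frac{dt}t\le C\log(mT).$$

**Proof** For $\operatorname{Re}\zeta>0$, put

$$f(\zeta):=\int_0^\infty\psi(\sqrt x)\,x^{-1/2}e^{-\zeta x}dx,$$

so that $K\psi(t)=\sqrt{t/\pi}\,f(t)$. Split the integral at $1/T$ and $m^2$ to write $f=f_0+f_1+f_2$. Let $\|\cdot\|$ be the norm of the Hardy space $H^2$ of the right half-plane.

Directly, $|f_0|\le2T^{-1/2}$. Plancherel's theorem gives $\|f_1\|^2\le C\log(m^2T)$. The function $\psi(\sqrt x)x^{-1/2}\mathbf 1\{x>m^2\}$ has total variation at most $C$, because $\psi$ has $m$ jumps. Hence $|f_2(\zeta)|\le C/|\zeta|$. These three bounds show that

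$$\tilde f(\zeta):=\frac{\zeta}{\zeta+1}\cdot\frac{T}{\zeta+T}\,f(\zeta)\qquad\text{satisfies}\qquad\|\tilde f\|^2\le C\log(mT).$$

The function $\tilde f$ vanishes at the nodes, and $|B|=1$ on the imaginary axis. So $\tilde f/B$ belongs to $H^2$ and has the same norm. The Fejér–Riesz inequality gives $\int_0^\infty|\tilde f/B|^2dt\le C\|\tilde f\|^2$. Finally, $|f|\le4|\tilde f|$ on $[1,T]$. □

The nodes come from a lemma of Ganelius; see [Jang and Haber, 2001, lemma 1] or [Tanaka et al., 2016, theorem 2.6]. It states that, for an absolute constant $C$ and every $k$, there are $x_1,\dots,x_k\in(0,1)$ with

$$\max_{0\le x\le1}\ x^{1/2}\prod_{j=1}^k\Big|\frac{x-x_j}{x+x_j}\Big|\le Ce^{-\pi\sqrt{k/2}}.$$

**Definition: Ganelius list** For $m=2k$, the *Ganelius list* contains each $1/x_j$ twice. Its product satisfies

$$0\le B(t)\le Ct\,e^{-\pi\sqrt m},\qquad t\ge1. \tag{5}$$

**Proposition 5** *For each even $m\ge2$, there is a canonical function with $m$ jumps such that $K\psi\ge0$ and $\int_1^\infty K\psi\,t^{-2}dt\le C\rho_m$.*

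**Proof** Use the Ganelius list with $K\psi/B>0$, and put $L:=\pi\sqrt m$. By (5), the Cauchy–Schwarz inequality, and proposition 4, the integral over $[1,e^L]$ is at most

$$Ce^{-L}\int_1^{e^L}\frac{K\psi}{B}\,\frac{dt}t\le CLe^{-L}.$$

The remaining integral is at most $e^{-L}$, since $|K\psi|\le1$. □

### 3.3 Lower Estimate

This section shows that no node list improves the order in proposition 5. Proposition 6 is a pointwise bound, and proposition 7 integrates it.

**Notation** For a node list $(t_j)$ and $\tau>0$, put

$$X(\tau):=\sum_j\frac{2t_j}{t_j^2+\tau^2},\qquad \kappa(\tau):=-\frac{\tau X'(\tau)}{X(\tau)}=\frac{\tau^2}{X(\tau)}\sum_j\frac{4t_j}{(t_j^2+\tau^2)^2}.$$

The number $\kappa(\tau)$ is a weighted average of the numbers $2\tau^2/(t_j^2+\tau^2)$. Thus $0<\kappa<2$, and $\kappa(\tau)\ge1$ when $\tau$ is at least as large as every node.

**Proposition 6** *Let $\psi$ be canonical for some list. Let $B$ and $\kappa$ belong to any list that contains it. Then*

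$$|K\psi(t)|\ge c\,\kappa(t)^{1/2}|B(t)|,\qquad t>0.$$

**Proof** A rescaling of $y$ and of the nodes reduces the claim to $t=1$. Put $w(\zeta):=\zeta^3/(1+\zeta)^6$. The function $Bw$ is the Laplace transform of the real function

$$J(x):=\frac1{2\pi}\int_{-\infty}^\infty B(i\tau)w(i\tau)e^{i\tau x}d\tau,\qquad x>0.$$

It suffices to prove

$$|J(x)|\le C\,(\kappa(1)x)^{-1/2}. \tag{6}$$

Indeed, $h(y):=c\,\kappa(1)^{1/2}yJ(y^2)$ then satisfies $|h|\le1$ and $Kh(t)=c\,\kappa(1)^{1/2}\sqrt{t/\pi}\,B(t)w(t)$, so (4) applies.

By symmetry, consider only $\tau>0$. There $B(i\tau)e^{i\tau x}=\pm e^{i\gamma(\tau)}$, where

$$\gamma'=x-X,\qquad\gamma''=\kappa X/\tau>0.$$

Termwise comparison in the formula for $\kappa$ gives $\kappa(\tau)\ge\kappa(1)\min(\tau^4,\tau^{-2})$.

Fix an integer $l$, and split $[2^l,2^{l+1}]$ into the interval where $X\ge x/2$ and the interval where $X<x/2$. Apply van der Corput's estimates [Stein, 1993, chapter VIII]. On any subinterval of the first part, the second-derivative estimate gives

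$$\Big|\int e^{i\gamma}d\tau\Big|\le C(\min\gamma'')^{-1/2}\le C\,2^{l/2}4^{|l|}(\kappa(1)x)^{-1/2}.$$

On the second part, $\gamma'$ is monotonic and exceeds $x/2$. The first-derivative estimate and the trivial bound give $C\min(x^{-1},2^l)\le C2^{l/2}x^{-1/2}$, so the displayed bound holds there too.

The supremum and total variation of $w(i\tau)$ on $[2^l,2^{l+1}]$ are at most $C8^{-|l|}$. Integrate by parts and sum over $l$. Since $\sum_l2^{l/2-|l|}<\infty$, this proves (6). □

**Proposition 7** *Every canonical function with $m\ge1$ jumps satisfies $\int_3^\infty|K\psi|\,t^{-2}dt\ge c\rho_m$.*

**Proof** After a rescaling, it suffices to bound the integral over $[1,\infty)$. Proposition 6 allows the list to be enlarged, so assume that it has $m$ nodes with $m$ large. Append the nodes $e^i$ for the integers $0\le i\le10\sqrt m$. Let $M$ be the new length, and put $L:=\pi\sqrt M$. Then

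$$\pi\sqrt m\le L\le\pi\sqrt m+5\pi\le10\sqrt m.$$

Use the variable $u=\log t$, with $u_j=\log t_j$, and define

$$U(u):=-\log|B(e^u)|=\sum_j\log\coth\frac{|u-u_j|}2,\qquad \omega(u):=e^uX(e^u)=\sum_j\operatorname{sech}(u-u_j).$$

In this variable, $\kappa=1-\omega'/\omega$ and

$$\kappa\,\omega=\sum_j\operatorname{sech}(u-u_j)\big(1+\tanh(u-u_j)\big).$$

The appended nodes make this sum at least $c$ on $[0,L]$. Since $\omega\le M$,

$$\kappa\ge cL^{-2}\quad\text{on }[0,L]. \tag{7}$$

The Fourier transforms of $\log\coth(|u|/2)$, $\operatorname{sech}^2u$, and $\operatorname{sech}u$ are respectively

$$\frac{\pi\tanh(\pi\xi/2)}{\xi},\qquad\frac{\pi\xi}{\sinh(\pi\xi/2)},\qquad\frac{\pi}{\cosh(\pi\xi/2)}.$$

Therefore $\int_{\mathbb R}U=\pi^2M/2=L^2/2$, and $\omega=\Lambda*U$ with $\Lambda:=\pi^{-1}\operatorname{sech}^2$.

Put $U_0(u):=(L-u)\mathbf 1_{[0,L]}(u)$ and $W:=U-U_0$. Then $\int_{\mathbb R}W=0$, and $W\ge0$ outside $[0,L]$. Write $\langle\cdot\rangle$ for the average over $[0,L]$, so that $\langle W\rangle\le0$. Proposition 6 gives

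$$\int_1^\infty|K\psi|\,t^{-2}dt\ge cLe^{-L}A,\qquad A:=\langle\kappa^{1/2}e^{-W}\rangle.$$

Since $Le^{-L}\ge c\rho_m$, it remains to prove $A\ge c$.

Assume $A\le1$, for otherwise there is nothing to prove. By (7), $\langle e^{-W}\rangle\le CL$. Jensen's inequality bounds the negative part of $W$:

$$\langle W^-\rangle\le\log\big(1+\langle e^{-W}\rangle\big)\le C\log L.$$

Since $\int_{\mathbb R}W=0$, it follows that $\int_{\mathbb R}|W|\le CL\log L$.

On $I:=[\sqrt L,L-\sqrt L]$, direct calculation gives $\Lambda*U_0\ge c_1\sqrt L$ and $|(\Lambda*U_0)'|\le C$, with $c_1>0$ absolute. By Markov's inequality,

$$|\Lambda*W|+|\Lambda'*W|\le c_1\sqrt L/8$$

outside a set of measure at most $C\sqrt L\log L$. At the points of $I$ outside that set, $|\omega'|\le\omega/2$ for large $L$, and so $\kappa\ge\frac12$. Use (7) on the rest of $[0,L]$. The result is

$$\langle\log(1/\kappa)\rangle\le\log2+CL^{-1/2}\log^2L\le C.$$

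A second application of Jensen's inequality gives $A\ge\exp\big(\frac12\langle\log\kappa\rangle-\langle W\rangle\big)\ge c$. □

### 3.4 Finite Mixtures

Proposition 8 converts a good imitation of the coin into a good finite mixture. The norm $\|\cdot\|_1$ is that of $L^1(0,\infty)$.

**Proposition 8** *Let $\psi$ be a step function with $j$ sign changes and $|\psi|\ge c_0>0$. Let $T>1$, and suppose that $K\psi\ge0$ on $[1,T]$. Then some nonnegative measure $\nu$, supported on at most $j/2+1$ points of $[1,T]$, satisfies*

$$\Big\|F-\int g_t\,d\nu(t)\Big\|_1\le\frac1{c_0}\int_1^TK\psi\,\mu_1\,dt+\frac CT.$$

**Proof** For a measure $\nu$ on $[1,T]$, put $D:=\int_1^Tg_t\,\mu_1\,dt-\int g_t\,d\nu$. The aim is to choose $\nu$ so that $\psi D\ge0$. If $j=0$, then $\psi>0$ and $\nu=0$ serves.

Otherwise, let $y_1,\dots,y_j$ be the points where $\psi$ changes sign. The functions $t\mapsto g_t(y_i)$ form a Chebyshev system on $[1,T]$, and $\mu_1>0$ on $(1,T]$. The theorem on principal representations [Karlin and Studden, 1966, chapter II] gives two positive discrete measures $\nu$ with $D(y_i)=0$ for all $i$. Each has $j$ atoms when interior atoms are counted twice and endpoint atoms once. Exactly one of the two has an atom at $T$.

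For either measure, let $Q$ be a polynomial of degree $j$, nonnegative on $[1,T]$, with these atoms as roots and these multiplicities. Regard $D$ as an entire function of $x=y^2$. For all real $x$,

$$Q(-d/dx)D=\int_1^TQ(t)\,2\sqrt{t/\pi}\,e^{-tx}\mu_1(t)\,dt>0.$$

By Rolle's theorem, $D$ has at most $j$ real zeros in $x$, counted with multiplicity. Its zeros are thus the $y_i^2$, and they are simple. As $x\to-\infty$, $D$ is negative if $\nu$ has an atom at $T$ and positive otherwise. One of the two measures therefore gives $\psi D\ge0$.

For that measure,

$$c_0\|D\|_1\le\int_0^\infty\psi D\,dy=\int_1^TK\psi\,\mu_1\,dt-\int K\psi\,d\nu\le\int_1^TK\psi\,\mu_1\,dt.$$

The part of $\mu_1$ beyond $T$ has mass at most $C/T$. □

**Proposition 9** *Let $k\ge1$. Every real linear combination $H$ of at most $k$ functions $g_t$ satisfies $\|F-H\|_1\ge c\rho_{2k}$. Some such $H$, with nonnegative coefficients and all $t\ge1$, satisfies $\|F-H\|_1\le C\rho_{2k}$.*

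**Proof** Write $H$ with exactly $k$ terms, allowing zero coefficients, and list each of its parameters twice. Take a canonical $\psi$ with $K\psi\ge0$. Then $\int\psi H=0$, and propositions 1 and 7 give

$$\|F-H\|_1\ge\int_0^\infty\psi F\,dy=\int_1^\infty K\psi\,\mu_1\,dt\ge c\rho_{2k}.$$

The upper bound is trivial for $k=1$. For $k\ge2$, apply proposition 8 to the function of proposition 5 with $2k-2$ jumps, taking $T=1/\rho_{2k}$. □

## 4 Nonrandomized Rules and Restricted Scales

This section combines the preceding estimates. Section 4.1 limits the number of steps, section 4.2 limits the number of scales, and section 4.3 bounds the scale away from zero.

### 4.1 Finitely Many Steps

**Proposition 10** *Let a nonrandomized step rule have at most $m\ge1$ jumps on one of the two open half-lines. Let $0<s<S$ and $\varepsilon\ge0$. If its risk is at most $R^*+\varepsilon$ for all $\theta$ and all $\sigma\in[s,S]$, then $\varepsilon+s^2\ge c\rho_m$.*

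**Proof** By symmetry, let the half-line be $(0,\infty)$. Put $T:=S^2/s^2$ and $\eta:=\varepsilon+1/T$. Assume that $\eta$ is below a small constant, since otherwise the claim is trivial.

The functions $K\chi_\pm$ are nonnegative, and they are at least $p-2\varepsilon$ on $[1,T]$. Hence $\int_1^\infty K\chi_\pm\,\mu_1\,dt\ge2pq-C\eta$. Also $\alpha_++\alpha_-\le2pq+\varepsilon$. Equation (3) now gives

$$\int_1^\infty K\chi_+\,\mu_1\,dt\le2pq+C\eta,\qquad\int_0^\infty\varphi_+(-y)G(y)\,dy\le C\eta. \tag{8}$$

Discard the contribution of negative measurements by defining

$$\chi(y):=\varphi_+(y)+\varphi_+(-y)\mathbf 1\{y<a\}.$$

For $y\ge a$ and $t\ge1$, we have $g_t(y)\le Ce^{-y^2}\le CG(y)$. By (8), therefore, $0\le K\chi_+-K\chi\le C\eta$ on $[1,\infty)$.

For a suitable constant $C_1$, the function $\psi:=\chi-p+C_1\eta$ consequently satisfies

$$K\psi\ge0\text{ on }[1,T],\qquad\int_1^TK\psi\,\mu_1\,dt\le C\eta.$$

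The function $\chi$ is integer-valued and has at most $m+1$ jumps. Thus $|\psi|\ge c$, and $\psi$ has at most $m+1$ sign changes. Proposition 8 gives a mixture of at most $(m+3)/2$ terms within $C\eta$ of $F$. By proposition 9, $\eta\ge c\rho_{m+3}\ge c\rho_m$. □

**Theorem 2** *Assume $S>S_*$. Let $R_m$ be the infimum, over all $m$-step rules, of the maximum risk for the scale set $(0,S]$. Then*

$$c\sqrt m\,e^{-\pi\sqrt m}\le R_m-R^*\le C\sqrt m\,e^{-\pi\sqrt m},\qquad m\ge1.$$

**Proof** By theorem 1, every rule has maximum risk $R^*+\varepsilon$ with $\varepsilon\ge0$. The lower bound follows from proposition 10 as $s\to0$.

For the upper bound, assume $m\ge3$. Take $\psi$ from proposition 5 with $m-1$ or $m-2$ jumps, whichever is even. Then $\delta_\psi$ is an $m$-step rule. By (2) and proposition 1, $P(\pm1,\sigma)\ge v$ and $P(0,\sigma)\ge v-C\rho_m$ for every $\sigma\le S$. □

### 4.2 Finitely Many Scales

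Theorem 3 shows that the same rate governs finite scale sets, with one scale counting as two steps.

**Theorem 3** *Assume $S>S_*$. Let $r_k$ be the supremum of $R(\Sigma)$ over all $k$-point sets $\Sigma\subset(0,S]$. Then*

$$c\sqrt k\,e^{-\pi\sqrt{2k}}\le R^*-r_k\le C\sqrt k\,e^{-\pi\sqrt{2k}},\qquad k\ge1.$$

**Proof** Given $\Sigma$, list each number $S^2/\sigma^2$ with $\sigma\in\Sigma$ twice. Take a canonical $\psi$ with $K\psi\le0$. By (2), the rule $\delta_\psi$ has $P(\pm1,\sigma)=v$ on $\Sigma$. It also has $P(0,\sigma)\ge v+\lambda$ for all $\sigma\le S$, where $\lambda=c\rho_{2k}$. For $b\le2$ this follows from propositions 1 and 7, and for $b\ge2$ it follows from the remark after proposition 2.

Now use the rule $\operatorname{sign}z$ with probability $\lambda/2$, and $\delta_\psi$ otherwise. On $\Sigma$, the resulting rule has

$$P(0,\sigma)\ge v+\tfrac\lambda2,\qquad P(\pm1,\sigma)\ge v+\tfrac\lambda2\big(\tfrac12-v\big).$$

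Since $v<\frac12$, this proves the lower bound.

For the upper bound, assume $k\ge2$. Proposition 9 gives a nonnegative measure $\nu$ on at most $k-1$ points of $[1,\infty)$ with

$$\eta:=\Big\|F-\int g_t\,d\nu\Big\|_1\le C\rho_{2k}.$$

Its mass is at least $2q-\eta$. Let $\Sigma$ be a $k$-point set that contains $S$ and the scales $S/\sqrt t$ for the atoms $t$ of $\nu$.

Suppose that a rule has $P(\theta,\sigma)\ge v'\ge0$ for all $\theta$ and all $\sigma\in\Sigma$. By (3) and $0\le\chi_\pm\le2$,

$$\alpha_\pm\ge\tfrac12\int K\chi_\pm\,d\nu-\eta\ge2qv'-2\eta.$$

Then $v'\le P(0,S)\le1-4qv'+4\eta$, and so $v'\le v+4\eta$. Hence $R(\Sigma)\ge R^*-4\eta$. □

### 4.3 An Interval of Scales

A positive lower bound on the scale removes randomization from the minimax rule. Theorem 4 shows that rapid switching takes its place.

**Theorem 4** *Assume $S>S_*$, and let the scale set be $[s,S]$ with $0<s<S$.*

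1. *There is a unique minimax rule. It is an odd, nonrandomized step function with finitely many jumps.*
2. *As $s\to0$, its report probabilities converge in the weak-star topology of $L^\infty$ to those of the coin rule.*
3. *For all sufficiently small $s$, it has at least $(4/\pi^2)\log^2(1/s)$ jumps on each half-line.*
4. *As $s\to0$, the least $m$ for which some $m$-step rule has maximum risk below $R^*$ is $(4/\pi^2+o(1))\log^2(1/s)$.*

**Proof** *Part 1.* The parameter set is compact, the densities are continuous in $L^1$, and there are finitely many actions. Hence a minimax rule and a least-favorable prior exist [Wald, 1950]. Every minimax rule is Bayes against this prior and attains its maximum risk on the prior's support.

Let $\beta_\theta(z)$ be the joint density of $\theta$ and $Z$ under this prior. Each $\beta_\theta$ is either identically zero, or positive, analytic, integrable, and symmetric about $\theta$. Two nonzero such functions with different centers cannot coincide. The largest $\beta_\theta(z)$ is therefore unique for almost every $z$. So the minimax rule is unique and nonrandomized, and by symmetry it is odd.

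Put $v':=1-R([s,S])$. Theorem 1 and (1) give $0<v'<\frac12$. Suppose that the prior had infinitely many support points with the same $\theta$. By analyticity, $P(\theta,\sigma)$ would equal $v'$ for all $\sigma>0$. By uniqueness of Laplace transforms, the indicators of the report $\theta$ at $\theta+x$ and $\theta-x$ would sum to $2v'$ for almost every $x$. This is impossible, since $2v'$ is not an integer.

The prior thus has finite support. Each nonzero difference $\beta_\theta-\beta_{\theta'}$ is a finite combination of distinct Gaussian densities. One term dominates in each tail, so the difference has finitely many zeros.

*Part 2.* The minimax rules have risk at most $R^*$ on $[s,S]$. Every weak-star cluster point as $s\to0$ therefore has risk at most $R^*$ on $(0,S]$. By theorem 1, it is the coin rule. Compactness gives convergence.

*Part 3.* Suppose that a step rule has risk at most $R^*$ on $[s,S]$ and at most $m$ jumps on one half-line. Proposition 10 gives $\sqrt m\,e^{-\pi\sqrt m}\le Cs^2$. For small $s$, this forces $\sqrt m\ge C$, and hence $e^{-\pi\sqrt m}\le s^2$. This proves part 3 and the lower bound in part 4.

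*Part 4.* Put $T:=S^2/s^2$. Let $m$ be the least even integer with

$$\pi\sqrt m\ge\log T+4\log\log T.$$

In the Ganelius list of length $m$, replace every node above $T$ by $T$, and append one more node $T$. These changes do not increase $|B|$ on $[1,T]$. The new product is nonpositive on $(0,T]$ and positive beyond $T$.

Choose a canonical $\psi$ with $K\psi/B<0$. Then $K\psi\ge0$ on $[1,T]$ and $K\psi<0$ beyond $T$. In particular, $\delta_\psi$ has $P(\pm1,\sigma)\ge v$ on $[s,S]$. By (5) and proposition 4,

$$\int_1^TK\psi\,t^{-2}dt\le Ce^{-\pi\sqrt m}\log T\le\frac C{T\log^3T}.$$

For $t\ge T_1:=4(m+1)T$, we have $B(t)\ge\frac12$ and $\kappa(t)\ge1$. Proposition 6 gives

$$\int_{T_1}^\infty|K\psi|\,t^{-2}dt\ge\frac c{T\log^2T}.$$

For large $T$, the second bound dominates any fixed multiple of the first. By (2) and proposition 1, $P(0,\sigma)$ then exceeds $v$ uniformly for $b\le2$. For $b\ge2$, the first bound and the remark after proposition 2 give the same conclusion.

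Finally, change the report from $0$ to $\operatorname{sign}z$ on $1-\eta<|z|\le1$. For small $\eta>0$, this keeps $P(0,\sigma)$ above $v$ and raises $P(\pm1,\sigma)$ above $v$, uniformly on $[s,S]$. The result is an $(m+3)$-step rule with maximum risk below $R^*$, and $m=(4/\pi^2+o(1))\log^2(1/s)$. □

**Remark** By part 2, on any fixed bounded subinterval of $(1,\infty)$, the fraction occupied by notches tends to $1-p$. By part 3, the number of jumps is unbounded as $s\to0$. Part 4 counts the steps needed to improve on the coin rule. The exact minimax rule may use more, and no matching upper bound on its number of jumps is proved here.
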